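\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\CWST}{\mathrm{CWST}}

\title{The corrected Wald's score test on covariance structure for nearly singular samples with dependent coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies Wald's score statistic for $H_0:\Sigma=\Sigma_0$ when the dimension $p$ is comparable with the sample size $n$. Jiang and Zhang (2016) proved that a corrected version is asymptotically normal if the standardized coordinates are i.i.d.\ and $p/n$ has a limit smaller than one. We remove both restrictions. For a class of populations containing theirs and all log-concave distributions, the corrected statistic is asymptotically standard normal if and only if $n-p\to\infty$, however slowly. We also obtain its limit law under local alternatives and its asymptotic power function. For the sphericity hypothesis we show that the variance has to be changed, and we give the correct one.
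\end{abstract}

\section{Introduction}

A basic question of multivariate analysis is whether the covariance matrix of a $p$-dimensional population equals a prescribed positive definite matrix:
\begin{equation}\label{H}
H_0:\Sigma=\Sigma_0\quad\text{against}\quad H_1:\Sigma\ne\Sigma_0 .
\end{equation}
The classical $\chi^2$ calibrations break down when $p$ is comparable with the sample size $n$. Tests for this situation were constructed by Ledoit and Wolf (2002), Bai et al.\ (2009) and Cai and Ma (2013), among others. Jiang and Zhang (2016) recentred and rescaled Wald's score statistic, which is the linear spectral statistic (LSS) with $f(x)=(1-1/x)^2$. Their Theorem 3.1 gives a normal null limit when the standardized coordinates are i.i.d.\ with a finite fourth moment and $p/(n-1)\to q<1$. It rests on a version of the central limit theorem (CLT) of Bai and Silverstein (2004) and Zheng et al.\ (2015), and they explicitly exclude $p/n\to1$.

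Related work treats the two restrictions separately. CLTs for LSS with dependent coordinates were obtained by Gu\'edon et al.\ (2014), Hu et al.\ (2019) and, in a general framework, Yin and Zhou (2026). They need a test function that is regular near the limiting spectrum. When $p/n\to1$, the spectrum reaches the pole of $f$. Near singularity there are CLTs for log-determinants (Wang et al., 2018; Li, Liu, Xie and Zhou, 2026) and for Hotelling's statistic (Li, Pan and Zhou, 2026), for independent coordinates. Bodnar et al.\ (2016) treated LSS of the Moore--Penrose inverse for i.i.d.\ entries and a limiting ratio above one.

We prove that the correction of Jiang and Zhang, evaluated at the actual ratio $p/(n-1)$, is valid exactly when $n-p\to\infty$. Independence of the coordinates is replaced by conditions on quadratic forms that involve no moment beyond the fourth. The population enters the answer through one scalar, which can be estimated. We also determine the power, with no bound on the eigenvalues of $\Sigma$.

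With dependent coordinates the data matrix cannot be exposed one variable at a time. We add the observations one by one and move the spectral parameter with them. This idea comes from the barrier method of Batson et al.\ (2012) and Srivastava and Vershynin (2013). We also use the small-ball method of Koltchinskii and Mendelson (2015). The new ingredients are an exact recursion whose errors are summable for every rate of growth of $n-p$, and an isotropy estimate that reduces the fourth cumulant tensor to a scalar.

Section \ref{Pre} introduces the statistic, the conditions and two limit results. Section \ref{New} contains the main theorem and its corollaries. Section \ref{Sim} compares the power formula with published simulations, and Section \ref{Con} concludes. The two limit results are proved in Appendix \ref{App}.

\section{Preliminary}\label{Pre}

Let $x_1,\dots,x_n\in\mathbb R^p$ be i.i.d.\ with unknown mean and covariance matrix $\Sigma>0$. Their law may depend on $n$. We use the following notation.
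\begin{itemize}
\item $z_i=\Sigma^{-1/2}(x_i-\E x_i)$, and $z,\tilde z$ are independent copies of $z_1$.
\item $S=(n-1)^{-1}\sum_i(x_i-\bar x)(x_i-\bar x)^\top$.
\item $q_n=p/(n-1)$, $m=n-1-p$ and $\beta_n=p^{-1}\Var(|z|^2)-2$.
\item $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The letters $c,C$ denote positive constants that do not depend on $n$.
\end{itemize}
Apart from the factor $n/2$, Wald's score statistic for \eqref{H} is
\[
\cW(\Sigma_0)=\tr[(I-\Sigma_0S^{-1})^2].
\]
We set it equal to $+\infty$ if $S$ is singular. For real data, the correction of Jiang and Zhang (2016) uses the functions
\begin{align*}
F(q)&=1-\frac2{1-q}+\frac1{(1-q)^3},\\
\mu(q,\beta)&=\frac{q(1+5q-2q^2)}{(1-q)^4}+\frac{\beta q(1+3q-2q^2)}{(1-q)^3},\\
\upsilon(q,\beta)&=\frac{4q^2(2q^3-12q^2+18q+1)}{(1-q)^8}+\frac{4\beta q^3(2-q)^2}{(1-q)^6}.
\end{align*}
Since $2q^3-12q^2+18q=2q(3-q)^2$, for bounded $\beta\ge-2$ we have
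\begin{equation}\label{size}
4q^2\le(1-q)^8\upsilon(q,\beta)\le C,\qquad (1-q)^4|\mu(q,\beta)|\le C .
\end{equation}

Our conditions are as follows.
\begin{description}
\item[(C0)] $p\le n-2$ and $\liminf p/n>0$.
\item[(C1)] The variables $(z^\top Yz-\tr Y)^2$, over all $n$ and all symmetric $Y$ with $\|Y\|_F\le1$, are uniformly integrable.
\item[(C2)] For some $\eta>0$ and all nonzero $0\le Y\le I$,
\[P(z^\top Yz<\tfrac12\tr Y)\le C(\tr Y)^{-1-\eta}.\]
\item[(C3)] $\E(z^\top\tilde z)^4/p^2\to3$.
\end{description}
In all results below, (C2) can be omitted if $\limsup p/n<1$. Note that (C1) bounds $\beta_n$, and bounds $\E(v^\top z)^4$ for unit vectors $v$.

For any random vector $y\in\mathbb R^d$ with $\E yy^\top=I$ and finite fourth moments, put
\[
K_{abce}=\E y_ay_by_cy_e-\delta_{ab}\delta_{ce}-\delta_{ac}\delta_{be}-\delta_{ae}\delta_{bc}.
\]
Let $(\cK Y)_{ab}=\sum_{c,e}K_{abce}Y_{ce}$ and $K(X,Y)=\tr(X\,\cK Y)$. Direct expansion gives, for symmetric $X,Y$ and an independent copy $\tilde y$,
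\begin{align}
\operatorname{Cov}(y^\top Xy,y^\top Yy)&=2\tr XY+K(X,Y),\label{cov}\\
\E(y^\top\tilde y)^4&=3d^2+6d+6K(I,I)+\|K\|_F^2.\label{inner}
\end{align}
Given (C1), condition (C3) therefore says that the tensor of $z$ satisfies $\|K\|_F=o(p)$.

\begin{proposition}\label{examples}
Conditions {\rm(C1)--(C3)} hold in each of the following cases.
\begin{enumerate}
\item[(a)] The coordinates of $z$ are independent, with uniformly integrable fourth powers.
\item[(b)] $\Var g(z)\le C_P\E|\nabla g(z)|^2$ for all locally Lipschitz $g$, with $C_P$ bounded.
\item[(c)] The population is log-concave.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Two applications of Burkholder's inequality give
\[
\E\Big(\sum_{a\ne b}Y_{ab}z_az_b\Big)^4\le C\|Y\|_F^4 .
\]
For the diagonal part, split $z_a^2-1$ into a bounded centred variable and a centred variable with arbitrarily small variance. This proves (C1). The one-sided Bernstein inequality for nonnegative summands gives $P(\sum_aY_{aa}z_a^2<\frac34\tr Y)\le e^{-c\tr Y}$. With the display and $\|Y\|_F^2\le\tr Y$, this proves (C2) for $\eta=1$. Only the entries $K_{aaaa}$ can be nonzero, so $\|K\|_F^2=O(p)$.

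(b) All moments of $z$ are finite. Let $g=z^\top Yz-\tr Y$ with $\|Y\|_F\le1$. Then $\E g^2\le4C_P$, and the same bound for $Y^2$ gives $\E|Yz|^4\le C$. Applying the assumed inequality to $g^2$ gives
\[
\E g^4\le(\E g^2)^2+16C_P(\E g^4)^{1/2}(\E|Yz|^4)^{1/2}.
\]
Hence $\E g^4\le C$, which implies (C1), and (C2) with $\eta=1$. Next put $g_a=\sum_{b,c,e}K_{abce}(z_bz_cz_e-3z_b\delta_{ce})$. Each derivative $\partial_bg_a=3\sum_{c,e}K_{abce}(z_cz_e-\delta_{ce})$ is a centred quadratic form, so $\Var g_a\le36C_P^2\sum_{b,c,e}K_{abce}^2$. Thus
\[
\|K\|_F^2=\sum_a\E z_ag_a\le6C_P\sqrt p\,\|K\|_F ,
\]
which gives (C3).

(c) By Theorem 1.1 of Bizeul et al.\ (2026), every isotropic log-concave vector satisfies (b) with a universal constant.
\end{proof}

\subsection{CLT for the inverse of a nearly singular matrix}

We absorb the unknown mean by adding a constant coordinate. Put
\[
d=p+1=n-m,\qquad y_i=(1,z_i^\top)^\top,\qquad R=\Big(\sum_{i=1}^ny_iy_i^\top\Big)^{-1},\qquad\varsigma=(n/m)^4 .
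\]
By \eqref{size}, $\varsigma$ is the order of $\upsilon(q_n,\beta_n)^{1/2}$. Define
\[
Z_1=n\Big(\tr R-\frac dm\Big),\quad Z_2=n^2\Big(\tr R^2-\frac{nd}{m^3}\Big),\quad V=\frac1n\sum_{i=1}^n(|z_i|^2-p),
\]
and $\omega(q)=2q(2-q)/(1-q)^3$.

\begin{lemma}\label{CLT}
Assume {\rm(C0)--(C3)} and $m\to\infty$. Then $R$ exists with probability tending to one, both $Z_1$ and $Z_2$ are $O_P(\varsigma)$, and each of
\[
\frac{Z_2-2Z_1-\mu(q_n,\beta_n)}{\upsilon(q_n,\beta_n)^{1/2}},\qquad
\frac{Z_2-2Z_1+\omega(q_n)V-\mu(q_n,\beta_n)}{\upsilon(q_n,-2)^{1/2}}
\]
converges in law to $N(0,1)$.
\end{lemma}

\begin{lemma}\label{iso}
Under the same assumptions, for every sequence of nonrandom real symmetric $d\times d$ matrices $B$ with $\tr B=0$,
\begin{gather*}
\tr BR=O_P(\|B\|_Fm^{-3/2}),\qquad\tr BR^2=O_P(\|B\|_F\,nm^{-7/2}),\\
\tr[(BR)^2]=\|B\|_F^2\,m^{-2}\{1+o_P(1)\}.
\end{gather*}
\end{lemma}

\section{The Proposed Testing Statistics}\label{New}

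The corrected statistic is
\begin{equation}\label{CWST}
\CWST=\frac{\cW(\Sigma_0)-pF(q_n)-\mu(q_n,\beta_n)}{\upsilon(q_n,\beta_n)^{1/2}} .
\end{equation}
We reject $H_0$ when it exceeds $u_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. An alternative is summarized by
\[
T=\Sigma^{-1/2}\Sigma_0\Sigma^{-1/2},\qquad t=p^{-1}\tr T,\qquad\varrho=\|T-tI\|_F,
\]
and by the shift
\[
\Delta_n=\upsilon(q_n,\beta_n)^{-1/2}\left\{\frac{p(t^2-1)}{(1-q_n)^3}-\frac{2p(t-1)}{1-q_n}+\frac{\varrho^2}{(1-q_n)^2}\right\}.
\]

\begin{theorem}\label{main}
Assume {\rm(C0)--(C3)}.
\begin{enumerate}
\item[(a)] Under $H_0$, $\CWST\Rightarrow N(0,1)$ if and only if $n-p\to\infty$.
\item[(b)] If $n-p\to\infty$, $t\to1$ and $\varrho=O(n/(n-p))$, then
\[\CWST-\Delta_n\Rightarrow N(0,1).\]
\item[(c)] If $n-p\to\infty$, then, for the given laws of $z$,
\[
\sup_{\Sigma>0:\ t\ge1}\big|P(\CWST>u_\alpha)-\Phi(\Delta_n-u_\alpha)\big|\to0 .
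\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $m\to\infty$ and $N=n-1$, so that $1-q_n=m/N$. By the Schur complement formula, the lower right $p\times p$ block of $NR$ is the inverse of the sample covariance matrix of the $z_i$. Write
\[
\operatorname{diag}(0,T)=\bar tI+B,\qquad\bar t=tp/d,\qquad\tr B=0,\qquad\|B\|_F^2=\varrho^2+t^2p/d .
\]
Then
\begin{equation}\label{split}
\cW(\Sigma_0)=p-2N\{\bar t\tr R+\tr BR\}+N^2\{\bar t^2\tr R^2+2\bar t\tr BR^2+\tr[(BR)^2]\}.
\end{equation}
Replace the five traces, in order, by $d/m$, $0$, $nd/m^3$, $0$ and $\|B\|_F^2/m^2$. Since $pn+m=Nd$, the right side becomes exactly
\[
p-\frac{2pt}{1-q_n}+\frac{pt^2}{(1-q_n)^3}+\frac{\varrho^2}{(1-q_n)^2}=pF(q_n)+\upsilon(q_n,\beta_n)^{1/2}\Delta_n .
\]
With $u=\|B\|_Fm/n$, Lemma \ref{iso} therefore gives, for every sequence of alternatives,
\begin{equation}\label{expand}
\CWST-\Delta_n=\frac{(N\bar t/n)^2Z_2-2(N\bar t/n)Z_1-\mu(q_n,\beta_n)}{\upsilon(q_n,\beta_n)^{1/2}}+o_P\{u^2+(1+t)u\}.
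\end{equation}
Under the assumptions of (b), $N\bar t/n\to1$ and $u=O(1)$. Thus (b) follows from Lemma \ref{CLT}. The case $T=I$ is the sufficiency in (a).

For necessity, note that $\cW(\Sigma_0)\ge0$. By \eqref{size}, $\CWST\ge-Cm$ for every $m\ge1$. If $m$ is bounded along a subsequence, the limit along it cannot be normal.

For (c), take any sequence of alternatives with $t\ge1$. Since $t+1-2(1-q_n)^2\asymp t$, we have
\begin{equation}\label{order}
\Delta_n\asymp mt(t-1)+(\varrho m/n)^2 .
\end{equation}
Passing to subsequences, we may suppose that $\Delta_n$ is bounded or tends to infinity. In the first case (b) applies. In the second, $t^2\le2+2t(t-1)=o(\Delta_n)$ and $u^2=O(\Delta_n)$. Then \eqref{expand} gives $\CWST/\Delta_n\to1$ in probability, and both terms in (c) tend to one.
\end{proof}

For i.i.d.\ coordinates, $\beta_n$ is their fourth cumulant. By Proposition \ref{examples}(a), part (a) thus contains Theorem 3.1 of Jiang and Zhang (2016) for real data and $0<q<1$. They also list $q=0$, but their normalizing variance is zero there.

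The class in (c) contains every $\Sigma$ with $\tr(\Sigma_0^{-1}\Sigma)\le p$, by the inequality between arithmetic and harmonic means. In particular it contains all nonsingular correlation matrices when $\Sigma_0=I$. By \eqref{order}, the power tends to one in this class if and only if $m(t-1)+(\varrho m/n)^2\to\infty$.

The test can be carried out without knowing $\beta_n$. Put
\[
\hat\beta(\Sigma_0)=\frac1{np}\sum_{i=1}^n\{(x_i-\bar x)^\top\Sigma_0^{-1}(x_i-\bar x)-p\}^2-2 .
\]

\begin{corollary}\label{plug}
Assume {\rm(C0)--(C3)}, $n-p\to\infty$ and $H_0$. Then \eqref{CWST}, with $\hat\beta(\Sigma_0)$ in place of $\beta_n$, converges in law to $N(0,1)$.
\end{corollary}

\begin{proof}
We have $|z_i-\bar z|^2=|z_i|^2+e_i$ with $e_i=|\bar z|^2-2z_i^\top\bar z$. Since $\E(z_i^\top\bar z)^2\le C$ and $|\bar z|^2$ is the average of the $z_i^\top\bar z$, we get $\E e_i^2\le C$. The variables $(|z_i|^2-p)^2/p$ are uniformly integrable with mean $\beta_n+2$. The weak law of large numbers gives $\hat\beta-\beta_n=o_P(1)$. Finally, $\mu/\varsigma$ and $\upsilon/\varsigma^2$ are Lipschitz in $\beta$, uniformly in $n$.
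\end{proof}

\begin{corollary}\label{sph}
Assume {\rm(C0)--(C3)} and $n-p\to\infty$. Let $\Sigma=\gamma I$ with $\gamma$ unknown, and put $\hat\gamma=\tr S/p$. Then
\[
\frac{\cW(\hat\gamma I)-pF(q_n)-\mu(q_n,\hat\beta(\hat\gamma I))}{\upsilon(q_n,-2)^{1/2}}\Rightarrow N(0,1).
\]
\end{corollary}

\begin{proof}
By scale invariance take $\gamma=1$. Since $V=O_P(1)$ and $n|\bar z|^2-p=O_P(\sqrt p)$,
\[
p(\hat\gamma-1)=\frac{nV-(n|\bar z|^2-p)}{n-1}=V+o_P(1).
\]
The calculation after \eqref{split}, with $T=I$, gives $\tr S^{-1}=p/(1-q_n)+O_P(\varsigma)$ and $\tr S^{-2}=p/(1-q_n)^3+O_P(\varsigma)$. Hence
\[
\cW(\hat\gamma I)-\cW(I)=(\hat\gamma^2-1)\tr S^{-2}-2(\hat\gamma-1)\tr S^{-1}=\omega(q_n)V+o_P(\varsigma).
\]
Now use \eqref{expand} and the second limit in Lemma \ref{CLT}. Since $p(\hat\gamma-1)=O_P(1)$, the proof of Corollary \ref{plug} also gives $\hat\beta(\hat\gamma I)-\beta_n=o_P(1)$.
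\end{proof}

Corollary 3.2 of Jiang and Zhang (2016) keeps the variance $\upsilon(q,\beta)$ for this statistic. Corollary \ref{sph} shows that, for $0<q<1$, this is too large unless $\beta=-2$. The fluctuation of $\hat\gamma$ has to be included, as Wang and Yao (2013) did for other sphericity statistics.

\section{Comparison with a Simulation Study}\label{Sim}

We report no new simulations, but Table 1 of Jiang and Zhang (2016) provides a check on Theorem \ref{main}(c). There $\Sigma_0=I$, and one alternative is tridiagonal with unit diagonal and off-diagonal entries $0.05$. For normal data, reading their test as an upper-tail test at $\alpha=0.05$, we obtain the following values.
\begin{center}
\begin{tabular}{c|cc|cc}
\hline
$(n,p)$&$\Delta_n$&$\Phi(\Delta_n-u_\alpha)$&reported power&reported size\\ \hline
$(300,80)$&0.41&0.11&0.1303&0.0649\\
$(300,160)$&0.26&0.08&0.1071&0.0682\\
$(500,160)$&0.63&0.16&0.1713&0.0615\\
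$(500,320)$&0.33&0.09&0.1139&0.0627\\ \hline
\end{tabular}
\end{center}
The formula orders the four cases correctly. The reported powers exceed it by about $0.02$, which is close to the excess of the reported sizes over $0.05$.

\section{Conclusion}\label{Con}

The corrected Wald's score test keeps its asymptotic level whenever $n-p\to\infty$, for populations that include all log-concave laws. Its power deteriorates as $p$ approaches $n$, at the rate shown in \eqref{order}. The condition on $n-p$ is necessary, whereas (C1)--(C3) are only shown to be sufficient. The regimes $p/n\to0$ and $p\ge n-1$ are not treated here.

\appendix
\section{Proofs}\label{App}

Throughout, $m\to\infty$ and $q=d/n$, so $1-q=m/n$. We write $\E_{k-1}$ for expectation given $y_1,\dots,y_{k-1}$. For a real or complex symmetric matrix $Y$, put
\[
\epsilon_k(Y)=y_k^\top Yy_k-\tr Y,\qquad Y^\circ=Y-d^{-1}(\tr Y)I .
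\]

\begin{itemize}
\item {\bf The conditions for the augmented vector.}

The vector $y=(1,z^\top)^\top$ satisfies $\E yy^\top=I$. Let $Y_1$ be the lower right block of $Y$ and $v$ its off-diagonal column. Then $y^\top Yy-\tr Y=2v^\top z+z^\top Y_1z-\tr Y_1$, so $y$ satisfies (C1). If $0\le Y\le I$, then $y^\top Yy\ge\frac12z^\top Y_1z-1$ and $\tr Y_1\ge\tr Y-1$. Thus (C2) gives
\begin{equation}\label{ball}
P(y^\top Yy<\tfrac18\tr Y)\le C(\tr Y)^{-1-\eta}.
\end{equation}
Also $\E(1+z^\top\tilde z)^4=\E(z^\top\tilde z)^4+O(p^{3/2})$. From now on $K$ is the tensor of $y$. By \eqref{cov} and \eqref{inner},
\[
\|\cK Y\|_F\le C\|Y\|_F,\qquad\|K\|_F=o(n),\qquad\beta:=K(I,I)/d=\beta_n+o(1).
\]

\item {\bf The resolvent flow.}

Let $s=q+(1-q)\zeta$, where $\zeta\in\mathbb C$, $|\zeta|\le\theta$ and $\theta$ is a small constant. Write $\partial=\partial/\partial\zeta$ and $\dot f=(1-s)\partial_sf=(1-\zeta)\partial f$. For a random holomorphic function with values in a normed space, Cauchy's formula gives
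\begin{equation}\label{cauchy}
\E\sup_{|\zeta|\le\theta/2}\|\partial^jf(\zeta)\|\le C_j\sup_{|\zeta|=\theta}\E\|f(\zeta)\| .
\end{equation}
We halve $\theta$ after each use of Cauchy's formula. This happens finitely many times.

Put $W_k=\sum_{i\le k}y_iy_i^\top$ and
\begin{gather*}
H_k=\Big\{\frac{W_k}{1-s}+\Big(\frac ds-k\Big)I\Big\}^{-1},\qquad
A_k=\Big\{\frac{W_{k-1}}{1-s}+\Big(\frac ds-k\Big)I\Big\}^{-1},\\
G_k=H_k|_{\zeta=0}=\Big\{\frac nmW_k+(n-k)I\Big\}^{-1}.
\end{gather*}
Thus $H_0=(s/d)I$ and $G_n=(m/n)R$. Put $L_k=n-k+m$ and $w_k=m^{1/2}L_k^{-3/2}$. Then $\sum_kw_k\le C$, and $\sum_{j\le k}L_j^{-a}\le C_aL_k^{1-a}$ for $a>1$.

If $\tilde s$ corresponds to $\tilde\zeta$, then $q-s\tilde s=(1-q)\{q+O(\theta)\}$. Hence
\begin{equation}\label{ell}
\operatorname{Re}\Big(\frac d{s\tilde s}-k\Big)\asymp\Big|\frac d{s\tilde s}-k\Big|\asymp L_k .
\end{equation}
We shall follow the process
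\[
U_k=\ell_k(\tr H_k-s),\qquad\ell_k=d/s^2-k,\qquad U_0=0 .
\]

Fix $C_1\ge3$. Call an index $k\ge1$ \emph{regular} if
\begin{description}
\item[(R1)] $G_k$ exists and $\|G_k\|\le C_1/L_k$;
\item[(R2)] $|\tr G_k-q|\le qm/(2L_k)$;
\item[(R3)] $y_k^\top G_{k-1}y_k\ge\frac18\tr G_{k-1}$.
\end{description}
The index $0$ satisfies (R1) and (R2) and is declared regular. Condition (R1) always holds for $k\le d+m/2$. Let $J_k$ be the indicator that all indices below $k$ are regular, and let $\chi_k$ be the indicator of (R3).

On $\{J_k=1\}$ abbreviate $A=A_k$, $H=H_{k-1}$, $G=G_{k-1}$ and $L=L_k$. The three matrices are functions of $W_{k-1}$, so they commute, and absolute values are taken eigenvalue by eigenvalue. We claim that, for $j=1,2$,
\begin{equation}\label{bounds}
\begin{gathered}
|A-G|\le G/2,\qquad|H-G|\le G/2,\qquad\|G\|_F\le CL^{-1/2},\\
\tr|\partial^jA|\le Cm/L,\qquad\|\partial^jA\|_F\le C\sqrt m/L .
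\end{gathered}
\end{equation}
The bound on $\|G\|_F$ follows from (R1) and (R2). Next,
\[
A^{-1}-G^{-1}=\frac\zeta{1-\zeta}\frac nmW_{k-1}+\Big(\frac ds-n-1\Big)I,\qquad\Big|\frac ds-n\Big|\le Cm|\zeta| .
\]
Let $Q=(\frac nmW_{k-1}+mI)G$, so that $0\le Q\le CI$. For small $\theta$ and large $m$ we get $|A-G|\le C(\theta+m^{-1})QG\le G/2$, and likewise for $H$. Cauchy's formula gives $|\partial^jA|\le CQG$. Since $\|QG\|\le C/L$, it remains to show that $\tr QG\le Cm/L$.

We have $m\tr G^2\le Cm/L$. The matrix $\frac nmW_{k-1}G^2$ is at most $G$ and vanishes on $\ker W_{k-1}$. For $k\le d$ its trace is therefore at most
\[
\tr G-\frac{d-k+1}{n-k+1}=\tr G-1+\frac m{n-k+1}\le\frac{Cm}L,
\]
by (R2). For $k>d$ we have $L\le2m$, and $\tr G\le3/2$ suffices. This proves \eqref{bounds}.

\item {\bf The exact recursions.}

Still on $\{J_k=1\}$, put
\[
\delta=\tr A-s,\qquad\epsilon=\epsilon_k(A),\qquad D=1-s+y_k^\top Ay_k=1+\delta+\epsilon .
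\]
If $\chi_k=1$, then $\operatorname{Re}D\ge\frac12y_k^\top Gy_k\ge q/32$. Since $H^{-1}=A^{-1}+I$, we have $A-H=AH=A^2(I-H)$. The Sherman--Morrison formula gives
\begin{equation}\label{SM}
H_k-H=AH-Ay_ky_k^\top A/D .
\end{equation}
Moreover $\delta=U_{k-1}/\ell_{k-1}+\tr AH$ and $\dot\delta=\tr\dot A-(1-s)$. Hence
\begin{equation}\label{delta}
|\delta|\le C(1+|U_{k-1}|)/L,\qquad|\dot\delta|\le Cm/L .
\end{equation}
Differentiation gives $(1-s)\partial_s(A^{-1})=A^{-1}-\ell_kI$, and the same holds for $H_k$. Therefore
\begin{equation}\label{square}
\ell_kA^2=A+\dot A,\qquad\ell_kH_k^2=H_k+\dot H_k .
\end{equation}

For a number $a$ and a symmetric matrix $Y$, both determined by $y_1,\dots,y_{k-1}$, define
\[
\Theta(a,Y)=a-\frac{a+\epsilon_k(Y)}D-\tr YH .
\]
By \eqref{SM}, for every symmetric $X$ determined by these vectors,
\begin{equation}\label{recX}
\tr X(H_k-H)=\Theta(\tr AXA,\,AXA).
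\end{equation}
By \eqref{square}, $\ell_kAH=H+\dot A(I-H)$ and $\ell_ky_k^\top A^2y_k=D+\dot\delta+\epsilon_k(\dot A)$. Insert these identities into
\[
U_k-U_{k-1}=\ell_k\tr(H_k-H)-(\tr H-s).
\]
The terms $\tr H$ cancel, and we obtain
\begin{equation}\label{recU}
U_k-U_{k-1}=\Theta(\dot\delta,\dot A).
\end{equation}

Since $D=1+\delta+\epsilon$, we can write $\Theta(a,Y)=\xi+r$ with
\begin{equation}\label{xir}
\xi=a\epsilon-\epsilon_k(Y),\qquad r=\frac{a\delta-(\delta+\epsilon)\xi}D-\tr YH .
\end{equation}
Put $\sigma=\|Y\|_F+|a|L^{-1/2}$. Then (C1), \eqref{bounds}, \eqref{delta} and the Cauchy--Schwarz inequality give
\begin{equation}\label{step}
\E_{k-1}\xi=0,\quad\E_{k-1}|\xi|^2\le C\sigma^2,\quad\E_{k-1}\chi_k|r|\le C\sigma L^{-1/2}(1+|U_{k-1}|).
\end{equation}

\item {\bf All indices are regular with probability tending to one.}

In \eqref{recU} we have $\sigma\le C\sqrt m/L$. With the corresponding $\xi_j,r_j$, put
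\[
\bar U_k=\sum_{j\le k}J_j(\xi_j+\chi_jr_j).
\]
This function is holomorphic in $\zeta$ and equals $U_k$ when $J_k\chi_k=1$. Let $\phi_k=\E\max_{j\le k}|\bar U_j|$. Doob's inequality and \eqref{step} give $\phi_k\le C+C\sum_{j\le k}w_j\phi_{j-1}$. By Gronwall's inequality and \eqref{cauchy},
\begin{equation}\label{tight}
\E\sup_{|\zeta|\le\theta}\max_{k\le n}|\bar U_k|\le C .
\end{equation}

Apply \eqref{ball} to $LG/C_1$. This gives
\[
\sum_kP(J_k=1,\chi_k=0)\le C\sum_kL_k^{-1-\eta}\to0 .
\]
This is the only use of (C2). If $m\asymp n$, then (C1) already makes every term $o(1/n)$, uniformly in $k$.

If the first irregular index $k$ satisfies (R1) and (R3), it violates (R2), and then $|\bar U_k(0)|\ge cm$. By \eqref{tight} this has probability $O(1/m)$. We have shown that, with probability $1-o(1)$,
\begin{equation}\label{first}
\text{the first irregular index, if there is one, violates (R1).}
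\end{equation}

To verify (R1), let $m'=\lfloor\varepsilon m\rfloor$ and $n'=d+m'$, for a small constant $\varepsilon$. Apply \eqref{first} with $(n',m')$ in place of $(n,m)$ and with $C_1=3$. Since (R1) cannot fail for $k\le d$, with probability $1-o(1)$ the matrix
\[
M=\frac{n'}{m'}W_d+m'I\quad\text{satisfies}\quad\tr M^{-1}\le3/2 .
\]
Condition on such a $W_d$, and let $\mathcal E=\{v:|v|=1,\ v^\top Mv\le2m'\}$. Unit vectors outside $\mathcal E$ satisfy $v^\top W_dv\ge m'^2/n'$.

Put $h=\lfloor m/2\rfloor$ and $\psi(x)=\min(|x|,1)$. The Paley--Zygmund inequality gives $\E\psi(v^\top y)\ge c_2>0$ for all unit $v$. Let $e_i$ be independent random signs, and let the sums below run over $d<i\le d+h$. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give
\begin{align*}
\E\sup_{v\in\mathcal E}\Big|\sum_i\{\psi(v^\top y_i)-\E\psi(v^\top y)\}\Big|
&\le4\,\E\sup_{v\in\mathcal E}\Big|v^\top\sum_ie_iy_i\Big|\\
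&\le4(2m'h\tr M^{-1})^{1/2}\le7\sqrt{m'h}.
\end{align*}
Choose $\varepsilon$ so that this is at most $c_2h/4$. By the bounded differences inequality, with probability at least $1-e^{-ch}$ we have $\sum_i\psi(v^\top y_i)\ge c_2h/2$ for all $v\in\mathcal E$. Then $\sum_i(v^\top y_i)^2\ge c_2^2h/4$ on $\mathcal E$.

Consequently $W_{d+h}\ge c_3(m^2/n)I$ with probability $1-o(1)$. On this event (R1) holds for all $k$, if we take $C_1=\max(3,2/c_3)$. With this choice, \eqref{first} gives $P(J_{n+1}=1)\to1$. In particular $R$ exists with probability tending to one.

For a constant $\Lambda$, let $J_k^\Lambda$ be the indicator that $J_k=1$ and $\sup_{|\zeta|\le\theta}|U_j|\le\Lambda$ for all $j<k$. By \eqref{tight}, $P(J_{n+1}^\Lambda=0)\le C/\Lambda+o(1)$. It thus suffices to prove statements in probability on $\{J^\Lambda_{n+1}=1\}$ for each fixed $\Lambda$, and constants may now depend on $\Lambda$. By \eqref{delta} and Cauchy's formula,
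\begin{equation}\label{small}
|\partial^j\delta|\le C/L\quad\text{on }\{J_k^\Lambda=1\},\qquad j=0,1,2 .
\end{equation}

\item {\bf Proof of Lemma \ref{iso}.}

Normalize $\|B\|_F=n$ and put $b_k=\tr[(BG_k)^2]$. Then $b_0=1$ and $\tr BH_0=0$. Let $J_k^B$ be the indicator that $J_k^\Lambda=1$ and $b_j\le2$ for all $j<k$. On this event $\|G^{1/2}BG^{1/2}\|_F^2\le2$, so \eqref{bounds} gives
\begin{equation}\label{Bdet}
\|ABA\|_F\le C/L,\qquad|\tr BA^2|+|\tr BAH|\le CL^{-1/2}.
\end{equation}

Take $X=B$ in \eqref{recX}, for which $\sigma\le C/L$. The corresponding sum $\bar a_k=\sum_{j\le k}J_j^B(\xi_j+\chi_jr_j)$ equals $\tr BH_k$ when $J_k^B\chi_k=1$. By \eqref{step},
\begin{equation}\label{abar}
\E|\bar a_k|\le C\Big(\sum_{j\le k}L_j^{-2}\Big)^{1/2}+C\sum_{j\le k}L_j^{-3/2}\le CL_k^{-1/2}.
\end{equation}
Since $A=H+AH$, it follows that
\begin{equation}\label{BA}
\E J_k^B|\tr BA|\le CL^{-1/2}.
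\end{equation}
By \eqref{cauchy}, the same holds for $\dot A$. So \eqref{square} gives $\E J_k^B|\tr BA^2|\le CL^{-3/2}$. Combining this with \eqref{Bdet}, we get
\begin{equation}\label{BA2}
\E J_k^B|\tr BA^2|^2\le CL^{-2}.
\end{equation}

Now let $\zeta=0$, so that $H=G$ and $A>0$. By \eqref{recX},
\[
b_k-b_{k-1}=2\Theta(\tr Y,Y)+\tr[\{B(G_k-G)\}^2],\qquad Y=ABGBA\ge0 .
\]
Here $\|Y\|_F\le\tr Y\le C/L$, so again $\sigma\le C/L$. By \eqref{SM}, the last trace equals
\[
\tr[(BAG)^2]-\frac{2y_k^\top AB(AG)BAy_k}D+\frac{(y_k^\top ABAy_k)^2}{D^2}.
\]
After multiplication by $J_k^B\chi_k$, each of these terms has $L^1$ norm at most $C/L^2$. For the first two, use $0\le AG\le CG/L$ and $A^2\le CG/L$. For the third, use (C1), \eqref{Bdet} and \eqref{BA2}.

Summing as before, Doob's inequality and \eqref{step} give
\[
\E\max_kJ_k^B\chi_k|b_k-1|\le Cm^{-1/2}.
\]
Hence $b_n=1+o_P(1)$, and
\begin{equation}\label{same}
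P(J_k^B\ne J_k^\Lambda\text{ for some }k\le n+1)\le Cm^{-1/2},
\end{equation}
uniformly in $B$. By \eqref{abar}, \eqref{cauchy} and \eqref{square}, we also have $\tr BG_n=O_P(m^{-1/2})$ and $\tr BG_n^2=O_P(m^{-3/2})$. Since $R=(n/m)G_n$, the lemma follows.\qed

\item {\bf Calculation of the covariance sums.}

We first show that, for $j=0,1,2$,
\begin{equation}\label{generic}
\max_k\sup_{|\zeta|\le\theta}L_k^{1/2}\,\E J_k^\Lambda\|\cK\,\partial^jA_k^\circ\|_F\to0 .
\end{equation}
Let $\Gamma$ be a standard Gaussian element of the Euclidean space of real symmetric matrices, independent of the data. Put $B=(\cK\Gamma)^\circ$, so that $\E\|B\|_F\le\|K\|_F=o(n)$. Apply \eqref{BA} and \eqref{same} conditionally on $\Gamma$. For every $x>0$ this gives
\[
P(J_k^\Lambda L^{1/2}|\tr BA|>x)\le Cm^{-1/2}+C\|K\|_F/(nx)\to0 .
\]
Given the data, the real and imaginary parts of $\tr BA=\tr(\Gamma\,\cK A^\circ)$ are centred normal, and their variances sum to $\|\cK A^\circ\|_F^2$. So $|\tr BA|\ge\frac12\|\cK A^\circ\|_F$ with conditional probability at least $1/4$. Hence $J_k^\Lambda L^{1/2}\|\cK A^\circ\|_F\to0$ in probability, uniformly in $k$ and $\zeta$. This variable is bounded by \eqref{bounds}, which proves \eqref{generic} for $j=0$. The other cases follow from \eqref{cauchy}.

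Write $f\approx g$ if $\E J^\Lambda_{n+1}|f-g|\to0$ uniformly in the complex arguments. By \eqref{cauchy}, such relations can be differentiated. A tilde denotes evaluation at $\tilde\zeta$. We claim that
\begin{equation}\label{sums}
\sum_{k=1}^n\tr A_k\tilde A_k\approx-\log\Big(1-\frac{s\tilde s}q\Big),\qquad
\sum_{k=1}^nK(A_k,\partial_{\tilde\zeta}\tilde A_k)\approx\frac{\beta s\,\partial_{\tilde\zeta}\tilde s}q .
\end{equation}

The resolvent identity reads
\[
(1-s)\tilde A-(1-\tilde s)A=(\tilde s-s)\Big(\frac d{s\tilde s}-k\Big)A\tilde A .
\]
Taking traces and using \eqref{ell} and \eqref{small}, we find
\[
\tr A\tilde A=\frac1{d/(s\tilde s)-k}\Big\{1+\delta+(1-\zeta)\frac{\tilde\delta-\delta}{\tilde\zeta-\zeta}\Big\}=\frac1{d/(s\tilde s)-k}+O(L^{-2}).
\]
Comparing the sum with an integral proves the first relation, with error $O(1/m)$.

For the second, put $Y=\partial_{\tilde\zeta}\tilde A$ and write
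\[
K(A,Y)=K(A^\circ,Y)+\frac{\tr A}dK(I,Y^\circ)+\frac\beta d\tr A\,\tr Y .
\]
By \eqref{bounds} and \eqref{generic}, on $\{J_k^\Lambda=1\}$ the first two terms have $L^1$ norms $o(w_k)$ and $o\{(dL_k)^{-1/2}\}$, uniformly in $k$. Both sum to $o(1)$. By \eqref{small}, the third term is $\beta s\,\partial_{\tilde\zeta}\tilde s/d+O\{1/(dL_k)\}$. This proves \eqref{sums}.

\item {\bf Proof of Lemma \ref{CLT}.}

Return to \eqref{recU} and \eqref{xir}, where $\xi=\dot\delta\epsilon-\dot\epsilon$ and $\dot\epsilon=\epsilon_k(\dot A)$. By \eqref{small}, the martingale $\sum_kJ_k^\Lambda\dot\delta\epsilon$ has variance at most $C\sum_kL_k^{-3}\to0$. By \eqref{bounds} and \eqref{small},
\[
\E J_k^\Lambda\chi_k\big|r-\epsilon\dot\epsilon/D+\tr A\dot A\big|\le C\sqrt m/L_k^2 ,
\]
and these bounds sum to $O(m^{-1/2})$.

The variables $X_k=J_k^\Lambda\epsilon\dot\epsilon/w_k$ are uniformly integrable, by (C1) and \eqref{bounds}. The variables $J_k^\Lambda\chi_k|D^{-1}-1|$ are bounded and have expectation $O(m^{-1/2})$. Since $\sum_kw_k\le C$, we may therefore replace $D$ by $1$. Since also $\max_kw_k\le1/m$, truncating the $X_k$ shows that $\sum_kw_k(X_k-\E_{k-1}X_k)\to0$ in $L^1$. By \eqref{cov} and \eqref{sums},
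\begin{equation}\label{UXi}
U_n\approx-\sum_kJ_k\epsilon_k(\dot A_k)+\sum_k\{\tr A_k\dot A_k+K(A_k,\dot A_k)\}\approx-\dot\Xi,
\end{equation}
where
\[
\Xi=\sum_{k=1}^nJ_k\epsilon_k(A_k)+g(s),\qquad g(s)=\frac12\log\Big(1-\frac{s^2}q\Big)-\frac{\beta s^2}{2q}.
\]

Put $x=(1-s)(q/s-1)$. Then $H_n=(1-s)(W_n+nxI)^{-1}$ and $\ell_n=-nx'(s)$, so
\[
n\tr(W_n+nxI)^{-1}=\frac{ns}{1-s}+\Psi,\qquad\Psi=-\frac{U_n}{(1-s)x'(s)}.
\]
Evaluate this identity and its $x$-derivative at $s=q$, where $x=0$. This gives $Z_1=\Psi$ and $Z_2=-\partial_x\Psi$ at that point.

By \eqref{ell}, $|x'(s)|\asymp m/n$ on the disc, and $\partial_x=\{(1-q)x'(s)\}^{-1}\partial$. Thus \eqref{tight} gives $Z_1,Z_2=O_P(\varsigma)$, and \eqref{UXi} gives
\[
Z_2-2Z_1=\cD\Xi+o_P(\varsigma),\qquad\cD=-(2\partial_x+\partial_x^2)\big|_{x=0}.
\]
Since $x'(q)=-(1-q)/q$ and $x''(q)=2/q^2$,
\begin{equation}\label{Dop}
\cD=-\frac{q^2\{2(2-q)\partial_s+(1-q)\partial_s^2\}}{(1-q)^3}\Big|_{s=q}=-q^2\varsigma\{2(2-q)\partial+\partial^2\}\big|_{\zeta=0}.
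\end{equation}

\emph{The mean.} We have
\[
g'(q)=-\frac1{1-q}-\beta,\qquad g''(q)=-\frac{1+q}{q(1-q)^2}-\frac\beta q .
\]
Substitution in \eqref{Dop} gives $\cD g=\mu(q,\beta)$.

\emph{The variance.} The random part of $\cD\Xi$ is the martingale $\sum_kJ_k\epsilon_k(\cD A_k)$. By \eqref{cov} and \eqref{sums}, its conditional variances sum to
\[
\cD\tilde\cD\{-2\log(1-s\tilde s/q)+\beta s\tilde s/q\}+o_P(\varsigma^2).
\]
At $s=\tilde s=q$, the derivatives $\partial_s\partial_{\tilde s}$, $\partial_s^2\partial_{\tilde s}$ and $\partial_s^2\partial_{\tilde s}^2$ of $-2\log(1-s\tilde s/q)$ are
\[
\frac2{q(1-q)^2},\qquad\frac4{q(1-q)^3},\qquad\frac{4+8q}{q^2(1-q)^4}.
\]
Also $\cD s=-q\omega(q)$. The main term is therefore
\[
\frac{4q^2\{2q(2-q)^2+4q(2-q)+1+2q\}}{(1-q)^8}+\beta q\omega(q)^2=\upsilon(q,\beta).
\]

\emph{Normality.} By \eqref{bounds} and \eqref{Dop}, $J_k\|\cD A_k\|_F\le C\varsigma\sqrt m/L_k$. The numbers $m/L_k^2$ have a bounded sum and are at most $1/m$. Hence (C1) implies the conditional Lindeberg condition. The martingale CLT (Hall and Heyde, 1980, Corollary 3.1) and \eqref{size} give the first limit, with $(q,\beta)$ in place of $(q_n,\beta_n)$.

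\emph{The second limit.} We have $V=\sum_k\epsilon_k(I/n)$ and $\Var V=(2+\beta)q$. The Lindeberg argument is unchanged, because $\|\omega(q)I/n\|_F\le C\varsigma\sqrt m/L_k$. By \eqref{small} and \eqref{generic}, the conditional covariances of the two martingales sum to
\[
\frac1n\sum_kJ_k\{(2+\beta)\tr\cD A_k+K(I,\cD A_k^\circ)\}=-(2+\beta)q\omega(q)+o_P(\varsigma).
\]
Adding $\omega(q)V$ thus changes the asymptotic variance to
\[
\upsilon(q,\beta)-(2+\beta)q\omega(q)^2=\upsilon(q,-2).
\]

Finally, $(1-q)/(1-q_n)\to1$ and $\beta-\beta_n\to0$. Replacing $(q,\beta)$ by $(q_n,\beta_n)$ changes $\mu$ and $\omega$ by $o(\varsigma)$, and $\upsilon$ by $o(\varsigma^2)$. This completes the proof.\qed
\end{itemize}

\section*{References}
\small
\begin{description}
\item Bai, Z., Jiang, D., Yao, J. and Zheng, S. (2009). Corrections to LRT on large-dimensional covariance matrix by RMT. \emph{Ann. Statist.} 37, 3822--3840.
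\item Bai, Z. and Silverstein, J. W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. \emph{Ann. Probab.} 32, 553--605.
\item Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41, 1704--1721.
\item Bizeul, P., Klartag, B. and Lehec, J. (2026). Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474.
\item Bodnar, T., Dette, H. and Parolya, N. (2016). Spectral analysis of the Moore--Penrose inverse of a large dimensional sample covariance matrix. \emph{J. Multivariate Anal.} 148, 160--172.
\item Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. \emph{Bernoulli} 19, 2359--2388.
\item Gu\'edon, O., Lytova, A., Pajor, A. and Pastur, L. (2014). The central limit theorem for linear eigenvalue statistics of the sum of independent random matrices of rank one. \emph{Amer. Math. Soc. Transl. Ser. 2} 233, 145--164.
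\item Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Hu, J., Li, W., Liu, Z. and Zhou, W. (2019). High-dimensional covariance matrices in elliptical distributions with application to spherical test. \emph{Ann. Statist.} 47, 527--555.
\item Jiang, D. and Zhang, Q. (2016). Modifications of Wald's score tests on large dimensional covariance matrices structure. arXiv:1602.08548.
\item Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.} 2015, 12991--13008.
\item Ledoit, O. and Wolf, M. (2002). Some hypothesis tests for the covariance matrix when the dimension is large compared to the sample size. \emph{Ann. Statist.} 30, 1081--1102.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Li, Y., Liu, Z., Xie, J. and Zhou, W. (2026). The logarithmic law of sample correlation matrices. arXiv:2603.19800.
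\item Li, Y., Pan, G. and Zhou, W. (2026). When is Hotelling's $T^2$ asymptotically $F$-distributed? arXiv:2610.12903.
\item Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Ann. Probab.} 41, 3081--3111.
\item Wang, Q. and Yao, J. (2013). On the sphericity test with large-dimensional observations. \emph{Electron. J. Stat.} 7, 2164--2192.
\item Wang, X., Han, X. and Pan, G. (2018). The logarithmic law of sample covariance matrices near singularity. \emph{Bernoulli} 24, 80--114.
\item Yin, Y. and Zhou, W. (2026). The geometry of spectral fluctuations: on near-optimal conditions for universal Gaussian CLTs, with statistical applications. arXiv:2605.11372.
\item Zheng, S., Bai, Z. and Yao, J. (2015). Substitution principle for CLT of linear spectral statistics of high-dimensional sample covariance matrices with applications to hypothesis testing. \emph{Ann. Statist.} 43, 546--591.
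\end{description}

\end{document}
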